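\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\Av}{\mathsf A}
\newcommand{\Deq}{D_{\mathrm{eq}}}
\newcommand{\Dlmi}{D_{\mathrm{lmi}}}
\newcommand{\Dpr}{D_{\mathrm{pr}}}

\title{Quartic Vector-Coordinate SoS Proves the MUB Upper Bound\\ at Degree Eight and No Better Bound Below Degree Sixteen}
\author{Claude}
\date{Autonomous unpublished manuscript}

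\begin{document}
\maketitle

\begin{abstract}
For every dimension $d\ge2$, every number $m$ of bases and every degree $D\le15$, we decide whether degree-$D$ Sum-of-Squares refutes the quartic vector-coordinate equations for $m$ mutually unbiased bases in $\C^d$. It does so exactly when $D\ge8$ and $m>d+1$. The same criterion holds for the $2\times2$ semidefinite formulation when $D\le13$. In projector coordinates, a refutation of degree $D\le7$ exists exactly when $D\ge4$ and $m>d+1$. In particular, projector-coordinate SoS of degree four or six cannot exclude seven bases in $\C^6$. This settles the version of Randomstrasse101 Open Problem 23 left open by Sarkar's degree-four lower bound. The quartic result persists when all true inequalities of degree at most $D$ on three bases are added as axioms. Assuming the computer-assisted classification of triples in $\C^6$ by C\'ardenes Wuttig and Tindall, this stronger system first excludes seven bases in $\C^6$ at degree sixteen, so for it the range $D\le15$ is optimal.
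\end{abstract}

\section{Introduction}

Orthonormal bases $B_1,\ldots,B_m$ of $\C^d$ are \emph{mutually unbiased} (MUBs) if
\[
|\ip vw|^2=\frac1d
\]
whenever $v$ and $w$ lie in different bases. One always has $m\le d+1$, and \emph{complete sets} of $d+1$ bases exist when $d$ is a prime power \cite{WF}. Computer-assisted work from 2026 shows that the maximum in $\C^6$ is three \cite{OAI1,CT}, and gives exact certificates against seven bases \cite{OAI2,YLLD}.

Randomstrasse101 Open Problem 23 \cite{RS} asks whether seven bases in $\C^6$ can be excluded by Sum-of-Squares (SoS) of degree four. Sarkar \cite{Sarkar} answered no for the two vector-coordinate encodings given there, by showing that independent Haar-random bases yield a degree-four pseudoexpectation for all $d$ and $m$. He also showed that degree four in projector coordinates proves $m\le d+1$. He left open whether it excludes seven bases in $\C^6$.

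Our main result is the following table of least refutation degrees, valid for every $d\ge2$. The systems are defined in Section~\ref{sec:systems}.
\begin{center}
\begin{tabular}{l|c|c}
formulation & $m>d+1$ & $m\le d+1$\\ \hline
quartic equations in vector coordinates & exactly $8$ & at least $16$\\
the same, with three-basis axioms & exactly $8$ & at least $16$\\
$2\times2$ semidefinite constraints & exactly $8$ & at least $14$\\
projector coordinates & exactly $4$ & at least $8$
\end{tabular}
\end{center}
The column $m>d+1$ comes from a closer analysis of Sarkar's functional and of the counting bound. The column $m\le d+1$ is the main contribution, and its last entry answers his question. Using the classification of triples in \cite{CT}, we also show that the entry $16$ in the second row is attained at $(d,m)=(6,7)$. Nothing else in the paper depends on a computation by machine.

Independent bases fail at degree eight, so a different functional is needed. After averaging over the phases and the order of the vectors in each basis, a polynomial of degree at most fifteen becomes a sum of terms that each involve at most three bases. Three MUBs exist in every dimension, and we evaluate these terms on a suitable random triple. The difficulty is positivity, because a polynomial of degree seven can involve all $d+1$ bases. We prove it by a symmetry decomposition, a $2$-design identity for the triple, and a diagonal dominance estimate.

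Apart from \cite{Sarkar}, the closest results concern other relaxations. Bandeira, Doppelbauer and Kunisky \cite{BDK} proved that the positive definite function method of \cite{KMW} cannot exclude seven bases in $\C^6$ with polynomials of degree at most six in one transition matrix. Gribling and Polak \cite{GP} found numerically that their tracial relaxation for this instance is feasible in total degree eleven. Low-order numerical feasibility of a Fourier relaxation is reported in \cite{YLLD}. Among our tools, the $2$-design property of complete sets is from \cite{KR}, and the use of Fourier coefficients of quotients of unbiased vectors follows Matolcsi \cite{Mat}.

\section{Vector-coordinate and projector-coordinate MUB systems}\label{sec:systems}

The vector variables are the real and imaginary parts of the entries of $d\times d$ matrices $U_1,\ldots,U_m$. The columns of $U_k$ are denoted $v_i^{(k)}$. Inner products are conjugate-linear in the first argument, and matrix norms are Frobenius norms. Every vector-coordinate system contains the equations $U_k^*U_k=I$.

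The \emph{quartic system} adds, for all columns $x,y$ of different matrices,
\[
q_{xy}:=|\ip xy|^2-\frac1d=0.
\]
The \emph{augmented system} further adds the \emph{three-basis axioms} $p\ge0$. Here $p$ is any real polynomial in at most three of the matrices that is nonnegative whenever those matrices form MUBs.

The \emph{semidefinite system} replaces $q_{xy}=0$ by
\[
M_{xy}:=\begin{pmatrix}c&z\\ \overline z&c\end{pmatrix}\succeq0,
\qquad z=\ip xy,\quad c=d^{-1/2}.
\]

The \emph{projector system} has Hermitian matrix variables $P_i^{(k)}$ and the equations
\[
\Tr P_i^{(k)}=1,\quad P_i^{(k)}P_j^{(k)}=\delta_{ij}P_i^{(k)},\quad
\sum_iP_i^{(k)}=I,\quad \Tr(P_i^{(k)}P_j^{(l)})=\frac1d\quad(k\ne l).
\]
In vector coordinates, $P_i^{(k)}$ abbreviates $v_i^{(k)}v_i^{(k)*}$. In either case we put $T_k=\sum_iP_i^{(k)}\otimes P_i^{(k)}$, and $F$ is the flip operator on $\C^d\otimes\C^d$.

\section{Pseudoexpectations and refutations}

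A \emph{degree-$D$ refutation} writes $-1$ as a sum of terms of the following kinds:
\begin{itemize}
\item squares $f^2$ with $2\deg f\le D$;
\item multiples $hq$ of an equation $q=0$, with $\deg(hq)\le D$;
\item in the semidefinite system, terms $g^*M_{xy}g$ with $g$ a complex vector polynomial and $2\deg g+2\le D$;
\item in the augmented system, three-basis axioms $p$ with $\deg p\le D$.
\end{itemize}
Let $\Deq$, $\Deq^+$, $\Dlmi$ and $\Dpr$ be the least refutation degrees of the quartic, augmented, semidefinite and projector systems. They are functions of $(d,m)$, infinite if there is no refutation. Clearly $\Deq^+\le\Deq$.

A \emph{degree-$D$ pseudoexpectation} is a real linear functional $\Et$ on polynomials of degree at most $D$ that has $\Et[1]=1$ and is nonnegative on all the permitted terms. We extend it complex-linearly. Its existence rules out a degree-$D$ refutation. The converse is standard (compare \cite{JH}).

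\begin{lemma}\label{lem:duality}
If $D\ge2$ is even and a vector-coordinate system has no degree-$D$ refutation, then it has a degree-$D$ pseudoexpectation.
\end{lemma}

\begin{proof}
Let $K$ be the convex cone of sums of permitted terms. For each variable $t$, the polynomial $1-t^2$ is a sum of squares of variables modulo a norm equation. Induction using $1-t^2b^2=(1-b^2)+b^2(1-t^2)$ gives $1-a^2\in K$ for every monomial $a$ of degree at most $D/2$. For two such monomials,
\[
2(1\pm ab)=(1-a^2)+(1-b^2)+(a\pm b)^2\in K.
\]
So $1$ is an interior point of $K$. If $-1\notin K$, some nonzero functional is nonnegative on $K$, and it must be positive at $1$.
\end{proof}

We will repeatedly use that a null vector of a positive semidefinite form is orthogonal to every vector.

\section{The Haar pseudoexpectation and the counting bound}

All functionals that we construct depend only on the restriction of a polynomial to $U(d)^m$. They therefore satisfy the orthonormality equations.

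In $L^2(U(d))$, let $\cH_a$ be the space of complex polynomial functions of degree at most $a$ that are orthogonal to all those of lower degree. It is invariant under left and right translations. Its elements satisfy $f(-U)=(-1)^af(U)$, since the part of opposite parity has lower degree and also lies in $\cH_a$. The functions of degree at most $D$ on $U(d)^m$ form the direct sum of the spaces
\begin{equation}\label{eq:components}
\cH_{a_1}\otimes\cdots\otimes\cH_{a_m},\qquad a_1+\cdots+a_m\le D.
\end{equation}
Let $N$ be the group of unitary monomial matrices, acting by right multiplication. Let $\Av_k$ be the average over this action on $U_k$, and put $\Av=\Av_1\cdots\Av_m$. These operators preserve each space \eqref{eq:components}.

Recall that the polynomials of bidegree $(r,r)$ on the unit sphere of $\C^d$ decompose into inequivalent irreducible $U(d)$-modules $\mathcal Y_0,\ldots,\mathcal Y_r$; see \cite{DGS}. Let $\cG_r$ be the space of functions $U\mapsto\sum_iY(Ue_i)$ with $Y\in\mathcal Y_r$.

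\begin{lemma}[Invariants]\label{lem:invariants}
We have $\cH_a^N=0$ if $a$ is odd or $a=2$. Moreover $\cH_4^N=\cG_2$ and $\cH_6^N=\cG_3$.
\end{lemma}

\begin{proof}
The odd case follows from $-I\in N$. Averaging a polynomial of degree at most $2r$ over column phases gives a polynomial of degree at most $r$ in the column projectors $P_i$. By inclusion--exclusion, its average over permutations is a combination of products of entries of power sums $\sum_iP_i^{\otimes j}$, of total order at most $r$. The first power sum is $I$, so for $r\le3$ each product has at most one nonconstant factor. The invariants of degree at most $2r$ therefore form $\cG_0+\cdots+\cG_r$. These summands are orthogonal by inequivalence, and $\cG_1=0$.
\end{proof}

Two consequences will be used throughout.
\begin{itemize}
\item[(A)] If $f$ has degree at most three in $U_k$, then $\Av_kf=\int f\,dU_k$.
\item[(B)] If $\deg f\le4r+3$, then each component of $\Av f$ in \eqref{eq:components} depends on at most $r$ matrices.
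\end{itemize}

Next we define a random triple of MUBs. Write $d$ as a product of prime powers. For each factor $q$, fix a complete set in $\C^q$ and choose an ordered triple of distinct bases from it, uniformly and independently. Tensor these triples. Multiply the three resulting matrices on the left by one Haar unitary, and on the right by independent uniform elements of $N$. Call the resulting law $\nu$. It is exchangeable, invariant under left $U(d)$ and right $N^3$, and supported on MUB triples. Its marginals are Haar.

\begin{lemma}\label{lem:haar}
Let $f$ have degree at most seven. Suppose $f$ is nonnegative at all points of $U(d)^m$ where some fixed set of at most three matrices is mutually unbiased. Then $f$ has nonnegative Haar mean.
\end{lemma}

\begin{proof}
Integrate out the other matrices. By (B), the remaining function has the same mean under independent Haar measure as under $\nu$.
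\end{proof}

For the upper bound we use Welch's argument \cite{Welch}, which is equivalent to the projector refutation in \cite{Sarkar}. Put $R=\sum_kT_k-\frac m{d+1}(I+F)$. With $a,b$ ranging over all $md$ projectors,
\begin{align}
\|R\|^2&=\sum_{a,b}(\Tr P_aP_b)^2-\frac{2m}{d+1}\sum_a\bigl((\Tr P_a)^2+\Tr P_a^2\bigr)+\frac{2m^2d}{d+1}\notag\\
&\equiv\frac{m(d-1)(d+1-m)}{d+1}.\label{eq:welch}
\end{align}
The congruence uses multiples of the equations of degree at most four in the projector system, and at most eight in the quartic system. For an actual complete set it gives the $2$-design identity
\begin{equation}\label{eq:design}
T_1+\cdots+T_{d+1}=I+F.
\end{equation}

\begin{theorem}[Exact degree of the counting bound]\label{thm:eight}
If $d\ge2$ and $m>d+1$, then $\Deq=\Deq^+=8$.
\end{theorem}

\begin{proof}
The constant in \eqref{eq:welch} is negative, which gives a degree-eight refutation. Lemma~\ref{lem:haar}, applied to $\pm hq_{xy}$ and to the three-basis axioms, shows that the Haar mean is a degree-seven pseudoexpectation for the augmented system.
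\end{proof}

\section{Moments of the random triple}

From here until Theorem~\ref{thm:main} we assume $d\ge5$. In this section $(U_1,U_2,U_3)$ has law $\nu$. We write $x,y$ for the first columns of $U_1,U_2$, and $w_1,\ldots,w_d$ for the columns of $U_3$.

\begin{lemma}[Pair moments]\label{lem:pair}
For $r=2,3$ and $g\in\cG_r$ we have $\E[g(U_2)\mid U_1]=\lambda_rg(U_1)$, where $\lambda_2=-1/d$ and $\lambda_3=4/d^2$.
\end{lemma}

\begin{proof}
The matrix $H=U_1^*U_2$ is independent of $U_1$. The operator $g\mapsto\E\,g(\,\cdot\,H)$ preserves $\cH_{2r}$, has $N$-invariant range, and commutes with left translations. By Schur's lemma it is a scalar on $\cG_r$.

The zonal element of $\mathcal Y_r$ is $v\mapsto J_r(|v_1|^2)$, where $J_r$ is the orthogonal polynomial for the weight $(1-t)^{d-2}$ on $[0,1]$:
\begin{align*}
J_2(t)&=(d+1)(d+2)t^2-4(d+1)t+2,\\
J_3(t)&=(d+2)(d+3)(d+4)t^3-9(d+2)(d+3)t^2+18(d+2)t-6.
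\end{align*}
Evaluation at $U_1=I$ gives $\lambda_r\bigl(J_r(1)+(d-1)J_r(0)\bigr)=dJ_r(1/d)$. For $r=2$ the bracket is $(d-1)(d+2)$, and the right side is $-1/d$ times this. For $r=3$ the bracket is $(d-1)(d-2)(d+3)$, and the right side is $4/d^2$ times this.
\end{proof}

Put $u_a=d\ip x{w_a}\ip{w_a}y$. Then $|u_a|=1$ and $\sum_au_a=d\ip xy$. For $\gamma\in\Z^d$ with coordinate sum zero, define
\[
\varphi(\gamma)=\E\prod_au_a^{\gamma_a}.
\]
This function is invariant under permutations of coordinates. It is real and even, because exchanging $U_1$ and $U_2$ conjugates $u$. Averaging over the choice of the column $x$ gives $\varphi(e_a-e_b)=0$ for $a\ne b$.

\begin{lemma}[Triple moments]\label{lem:triple}
We have $\E\bigl[\sum_a\overline u_a^{\,2}\,(\sum_bu_b)^2\bigr]=0$. Also, whenever $c\notin\{a,b\}$,
\begin{equation}\label{eq:rowsum}
\sum_{p=1}^d|\varphi(e_a+e_b-e_c-e_p)|=\frac1{d-1}.
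\end{equation}
\end{lemma}

\begin{proof}
Set $\alpha=\varphi(2e_1-2e_2)$ and
\[
\tau=\frac1d\E\Bigl[\sum_a\overline u_a^{\,2}\Bigl(\sum_bu_b\Bigr)^2\Bigr],
\qquad
\theta=\frac1d\E\Bigl|\sum_au_a^2\Bigr|^2=1+(d-1)\alpha.
\]
We claim that $\tau=0$ and $0\le\theta\le1$. Both quantities are multiplicative over the tensor factors, so it suffices to treat one complete set in $\C^q$, with $q\ge2$.

Fix $x$ and $y$. By \eqref{eq:design}, the sum of $\ip xw^2\ip wy^2$ over all vectors $w$ of the set is $2\ip xy^2$. The bases containing $x$ and $y$ already contribute this amount. The other bases thus contribute zero in total, and $\tau=0$.

Now fix the third basis. For each of the other $q$ bases, let $\sigma_k$ be the mean of $q^2\ip v{w_1}^2\ip{w_2}v^2$ over its vectors $v$. Then $\sum_k\sigma_k=0$ by \eqref{eq:design}. The conditional mean of $u_1^2\overline u_2^{\,2}$ is
\[
\frac1{q(q-1)}\sum_{k\ne l}\sigma_k\overline{\sigma_l}=-\frac1{q(q-1)}\sum_k|\sigma_k|^2\le0.
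\]
So $\theta\le1$, and the claim follows.

Return to dimension $d$, and put $\beta=\varphi(2e_1-e_2-e_3)$ and $\delta=\varphi(e_1+e_2-e_3-e_4)$. Since $|\sum_au_a|^2=d$, we have $\E[u_1\overline u_2|\sum_au_a|^2]=0$. Expanding this identity and the identity $\tau=0$ gives
\[
1+\alpha+2(d-2)\beta+(d-2)(d-3)\delta=0,\qquad \theta+(d-1)(d-2)\beta=0.
\]
Hence
\[
\alpha=-\frac{1-\theta}{d-1},\qquad
\beta=-\frac{\theta}{(d-1)(d-2)},\qquad
\delta=-\frac{d-2-\theta}{(d-1)(d-2)(d-3)}.
\]
All three are nonpositive. The sum in \eqref{eq:rowsum} is $|\alpha|+(d-2)|\beta|$ if $a=b$, and $|\beta|+(d-3)|\delta|$ otherwise. Both equal $1/(d-1)$.
\end{proof}

The next lemma shows that the third basis, counted $d-1$ times, can stand in for the rest of a complete set.

\begin{lemma}[Conditional design identity]\label{lem:conditional}
$\E[T_1+T_2+(d-1)T_3\mid x,y]=I+F$.
\end{lemma}

\begin{proof}
Let $X=T_1+T_2+(d-1)T_3-I-F$ and $X_0=\E[X\mid x,y]$. Both are supported on $\Sym^2\C^d$. If $v$ is a column of $U_1$ or $U_2$, unbiasedness gives
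\begin{equation}\label{eq:slice}
\ip{v\otimes b}{X(v\otimes b')}=0\qquad\text{for all }b,b'\in\C^d.
\end{equation}
Summing over the columns of $U_1$ shows that $X$, and hence $X_0$, has zero partial trace.

Let $V$ be the span of $x$ and $y$. The operator $X_0$ commutes with the unitary group of $V^\perp$. Therefore
\[
X_0=X_1\oplus(X_2\otimes I)\oplus\rho I
\quad\text{on}\quad\Sym^2V\oplus(V\otimes V^\perp)\oplus\Sym^2V^\perp.
\]
Consider $X_1$ on the basis $x^2,xy,y^2$. By \eqref{eq:slice}, only the entry between $x^2$ and $y^2$ and its conjugate can be nonzero. Now
\[
\ip yx^2\ip{x\otimes x}{X(y\otimes y)}=\frac{d-1}{d^4}\sum_au_a^2\Bigl(\sum_b\overline u_b\Bigr)^2.
\]
This is invariant under common unitaries and column phases, which together act transitively on unbiased pairs $(x,y)$. So its conditional mean is constant, and is zero by Lemma~\ref{lem:triple}. Thus $X_1=0$. The compression to $V$ of the partial trace of $X_0$ is then $\frac{d-2}2X_2$, so $X_2=0$. Finally $\Tr X_0=0$ gives $\rho=0$.
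\end{proof}

\section{The three-basis functional}

Let $m=d+1$. If $\deg f\le15$, then by (B) every component of $\Av f$ depends on at most three matrices. Define $\Et[f]$ to be the sum of the $\nu$-means of these components.

This is well defined because $\nu$ is exchangeable. It is a real functional, invariant under $N^m$ and under permutations of the matrices. It agrees with the $\nu$-mean on functions of at most three matrices, so it satisfies all three-basis axioms.

\begin{lemma}[Constraints]\label{lem:constraints}
If $\deg h\le11$, then $\Et[hq_{xy}]=0$ for all columns $x,y$ of different matrices, and
\begin{equation}\label{eq:radical}
\Et\Bigl[h\sum_{k=1}^{d+1}g(U_k)\Bigr]=0\qquad\text{for all }g\in\cG_2.
\end{equation}
\end{lemma}

\begin{proof}
Let $x,y$ be columns of $U_1,U_2$, and let $h=h'(U_1,U_2)h''(U_3,\ldots,U_m)$ be a monomial. If $\deg h''\le7$, then $\Av h''$ is a sum of functions of single matrices. In that case $\Et[hq_{xy}]$ is a sum of $\nu$-means of multiples of $q_{xy}$, and vanishes.

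Otherwise $\deg h'\le3$, so $h'$ has degree at most one in one of its matrices, say $U_2$. If that degree is one, then $\Av_2(h'q_{xy})=0$ by parity. If it is zero, the same holds because $\Av_2q_{xy}=0$.

In \eqref{eq:radical} we may replace $h$ by a component of $\Av h$. This depends on at most two matrices, say $U_1,U_2$. The left side becomes
\[
\E_\nu\bigl[h\cdot\bigl(g(U_1)+g(U_2)+(d-1)g(U_3)\bigr)\bigr].
\]
If $h$ depends on at most one matrix, this vanishes because $1+d\lambda_2=0$. Otherwise $h\in\cG_r\otimes\cG_{r'}$ with $r,r'\in\{2,3\}$. So $h$ is a sum of functions of one column of $U_1$ and one column of $U_2$. Also $g(U_k)=\Tr(BT_k)$ for a traceless operator $B$ on $\Sym^2\C^d$. The mean therefore vanishes by Lemma~\ref{lem:conditional}.
\end{proof}

It remains to show that the Hermitian form $Q(f,f')=\Et[\overline ff']$ is positive semidefinite on functions of degree at most seven. Write $Q(f)=Q(f,f)$. One case is immediate.
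\begin{itemize}
\item[(C)] If $f$ has degree at most one in all but at most three matrices, then $Q(f)\ge0$.
\end{itemize}
Indeed, by (A) we may integrate $|f|^2$ over the matrices in which $f$ has degree at most one. This leaves a nonnegative function of at most three matrices.

\section{A diagonal dominance estimate}

\begin{lemma}\label{lem:dominance}
Let $2\le n\le d$, and let $f(U_1,\ldots,U_n,W)$ have degree at most seven, where $W=U_{n+1}$. Suppose $f$ is odd in each of $U_1,\ldots,U_n$ and has total degree at most $n+2$ in these $n$ matrices. Then $Q(f)\ge0$.
\end{lemma}

\begin{proof}
\emph{Conditioning on $W$.} Let $\mathcal V$ be the sum of $\cH_1^{\otimes n}$ and the $n$ spaces obtained from it by replacing one factor with $\cH_3$. Then $f(\cdot,W)\in\mathcal V$ for every $W$. Given product functions $g=\bigotimes_jg_j$ and $g'=\bigotimes_jg_j'$ in $\mathcal V$, choose $k\ne l$ such that all factors outside the slots $k,l$ lie in $\cH_1$. Put
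\[
Q_W(g,g')=\E_\nu\bigl[(\overline{g_k}g_k')(U_1)\,(\overline{g_l}g_l')(U_2)\bigm|U_3=W\bigr]\prod_{j\ne k,l}\ip{g_j}{g_j'}_{L^2}.
\]
Given $U_3$, the pair $(U_1,U_2)$ is exchangeable and $N^2$-invariant. By (A), the choice of $k,l$ is therefore immaterial. So $Q_W$ is an $N^n$-invariant Hermitian form on $\mathcal V$, and
\[
Q(f)=\int Q_W\bigl(f(\cdot,W),f(\cdot,W)\bigr)\,dW.
\]
By left invariance it suffices to prove $Q_I\succeq0$. Note that $Q_I(g,g)\ge0$ if $g$ is linear in all slots except one fixed slot, since it is then the mean of a nonnegative function.

\emph{Reduction to one column per matrix.} Weight spaces for the column phases are $Q_I$-orthogonal, so we may take $g$ in one of them. If the weight in some slot has $\ell^1$-norm three, then $g$ is linear in the other slots and we are done. Otherwise the weight in slot $k$ is $\varepsilon_ke_{i_k}$ with $\varepsilon_k=\pm1$. Let $x_k$ be column $i_k$ of $U_k$.

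Let $\pi_k$ be the average over permutations of the other columns of $U_k$. These commuting projections preserve the weight space and are self-adjoint for $Q_I$. Since $\pi_k$ fixes the terms that are linear in slot $k$, its kernel consists of functions linear in all other slots. So we may assume that $g$ is fixed by every $\pi_k$.

For $\varepsilon_k=1$, the monomials in slot $k$ are $(x_k)_a$ and $(x_k)_a(P_i^{(k)})_{bc}$. For $\varepsilon_k=-1$ they are the conjugates. When $i\ne i_k$, the projection $\pi_k$ replaces $P_i^{(k)}$ by $(I-x_kx_k^*)/(d-1)$. Hence $g$ depends only on $x_1,\ldots,x_n$.

Given $U_3=I$, all entries of $U_1$ and $U_2$ have modulus $d^{-1/2}$. With $\xi_k=\sqrt d\,x_k$, we may thus cancel factors $|(\xi_k)_a|^2$ without changing $Q_I$. What remains is a combination of Laurent monomials
\[
\xi^\Gamma=\xi_1^{\gamma_1}\cdots\xi_n^{\gamma_n},
\]
in which negative exponents denote conjugates. Each $\varepsilon_k\gamma_k$ is either \emph{linear}, of the form $e_p$, or \emph{cubic}, of the form $e_a+e_b-e_c$ with $c\notin\{a,b\}$. At most one slot is cubic.

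\emph{The Gram matrix.} Suppose the cubic slots of $\Gamma$ and $\Gamma'$ lie in $\{k,l\}$. The entry $Q_I(\xi^\Gamma,\xi^{\Gamma'})$ is zero unless $\gamma_j=\gamma_j'$ for all $j\ne k,l$. Rephasing the columns of $U_3$ shows that it is also zero unless $\gamma_k+\gamma_l=\gamma_k'+\gamma_l'$. When both conditions hold, it equals $\varphi(\gamma_k-\gamma_k')$.

The diagonal entries are $1$. Since $\varphi(e_a-e_b)=0$, a nonzero off-diagonal entry requires $\Gamma$ to be cubic in some slot $k$ and $\Gamma'$ to be cubic in a different slot $l$. For fixed $\Gamma$ and $l$, the index $\Gamma'$ is determined by the $p$ with $\gamma_k'=\varepsilon_ke_p$. By \eqref{eq:rowsum}, the off-diagonal entries of any row have total modulus at most $(n-1)/(d-1)\le1$. The Gram matrix is diagonally dominant, and hence positive semidefinite.
\end{proof}

\section{The degree-fifteen lower bound}

\begin{theorem}[Quartic vector-coordinate lower bound]\label{thm:main}
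For every $d\ge2$ and $m\le d+1$, the augmented system has a degree-fifteen pseudoexpectation that vanishes on all polynomials vanishing on $U(d)^m$. Consequently $\Deq\ge\Deq^+\ge16$.
\end{theorem}

\begin{proof}
For $d\le4$, evaluate at actual MUBs. For $d\ge5$ it suffices to treat $m=d+1$ and then restrict. By Lemma~\ref{lem:constraints}, we need only show that $Q(f)\ge0$ when $\deg f\le7$.

With respect to each $U_k$, a function splits into an odd part, an even part killed by $\Av_k$, and an $N$-invariant part. The corresponding projections commute, do not raise degree, and are self-adjoint for $Q$. We may therefore assume that $f$ has one type for each $k$. Let $O$, $E$ and $Z$ be the sets of indices of these three types, and put
\[
S=O\cup E,\qquad s=|O|+2|E|.
\]
In each component \eqref{eq:components} of $f$, the degree $a_k$ is odd on $O$, even and positive on $E$, and in $\{0,4,6\}$ on $Z$.

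\medskip\noindent\emph{Case $s\ge4$.} Here $f$ does not depend on the matrices indexed by $Z$. If $|S|\le3$, apply (C). If $s\ge6$, then $a_k=1$ on $O$ and $|E|\le3$, so (C) applies again. The remaining possibilities are
\[
(|O|,|E|)=(4,0),\ (5,0),\ (3,1).
\]
Lemma~\ref{lem:dominance} covers them with $n=|O|$. Take $W$ to be the matrix indexed by $E$, or an unused matrix if $E$ is empty.

\medskip\noindent\emph{Case $s\le3$.} Each component involves at most one matrix indexed by $Z$. So we can write
\[
f=\Bigl(f_0(U_S)+\sum_{l\in Z}f_1(U_S,U_l)\Bigr)+\sum_{l\in Z}r_l(U_S,U_l),
\qquad \sum_{l\in Z}r_l(U_S,\cdot)=0,
\]
where $f_1$ and the $r_l$ lie in $\cG_2\oplus\cG_3$ as functions of their last argument. The bracket is invariant under permutations of $Z$, and the last sum has zero average over them. The two parts are therefore $Q$-orthogonal, and we treat them separately.

Fix distinct $j,j'\in Z$. Permutation invariance and $\sum_lr_l=0$ give
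\begin{align*}
Q\Bigl(\sum_lr_l(U_S,U_l)\Bigr)
&=\sum_l\Bigl[Q\bigl(r_l(U_S,U_j)\bigr)-Q\bigl(r_l(U_S,U_j),r_l(U_S,U_{j'})\bigr)\Bigr]\\
&=\frac12\sum_lQ\bigl(r_l(U_S,U_j)-r_l(U_S,U_{j'})\bigr).
\end{align*}
If $s\le1$, each difference involves at most three matrices. If $s\in\{2,3\}$, then $|E|\le1$, and $r_l$ is linear in each matrix indexed by $O$, because its degree in $U_S$ is at most three. In both cases (C) shows that the sum is nonnegative.

Now consider the bracket. Its $\cG_2$-part is a sum of terms $b(U_S)\sum_{l\in Z}g(U_l)$ with $\deg b\le3$. By \eqref{eq:radical}, replacing such a term by $-b(U_S)\sum_{k\in S}g(U_k)$ does not change $Q$. We may thus absorb this part into $f_0$. If $s\ge2$ there is no $\cG_3$-part, and (C) finishes the case.

If $s\le1$, take $S\subseteq\{1\}$. The remaining function has the form
\[
f_*=f_0(U_1)+\sum_\alpha\ell_\alpha(U_1)\sum_{l=2}^{d+1}h_\alpha(U_l),
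\]
where the $\ell_\alpha$ are an orthonormal basis of $\cH_0\oplus\cH_1$ and $h_\alpha\in\cG_3$. Put $b=\sum_\alpha\ell_\alpha h_\alpha\in L^2(U(d))$. The $h_\alpha$ are $N$-invariant, so (A) gives $\|b\|^2=\sum_\alpha\|h_\alpha\|^2$. By (A) and Lemma~\ref{lem:pair}, with $\lambda=4/d^2$,
\begin{align*}
Q(f_*)&=\|f_0\|^2+2d\lambda\re\ip{f_0}b+d\bigl(1+(d-1)\lambda\bigr)\|b\|^2\\
&=\|f_0+d\lambda b\|^2+d(1-\lambda)(1+d\lambda)\|b\|^2\ge0.\qedhere
\end{align*}
\end{proof}

\section{The semidefinite and projector formulations}

\begin{theorem}[Semidefinite formulation]\label{thm:lmi}
Let $d\ge2$. If $m>d+1$, then $\Dlmi=8$. If $m\le d+1$, then $\Dlmi\ge14$.
\end{theorem}

\begin{proof}
For $g=(p,r)^T$ we have
\[
c\,g^*M_{xy}g=|cp+zr|^2-q_{xy}|r|^2.
\]
If $\deg g\le5$, the functional of Theorem~\ref{thm:main} is nonnegative on this polynomial. This proves the second assertion. For every $m$, Lemma~\ref{lem:haar} shows that the Haar mean is a degree-seven pseudoexpectation.

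For $m>d+1$ it remains to exclude a degree-eight pseudoexpectation $\Et$, by Lemma~\ref{lem:duality}. Fix a matrix $U=U_l$ and a column $x$ of another matrix. Put $C=UU^*-I$. Since $\|C\|^2=\|U^*U-I\|^2$, each entry of $C$ is a null vector. Hence $\Et[C_{ab}h]=0$ for $\deg h\le4$.

Let $\ell$ be real and affine, and take $g=(-z\ell,c\ell)^T$. Then $M_{xy}g=(0,-q_{xy}\ell)^T$, so
\[
0\le\Et[g^*M_{xy}g]=-c\,\Et[q_{xy}\ell^2].
\]
As $y$ runs over the columns of $U$ we have $\sum_yq_{xy}=x^*Cx+\|x\|^2-1$. These nonnegative numbers therefore sum to zero, and each vanishes. Thus $g$ is a null vector of the localizing form. Pairing it with $(0,h)^T$ gives $\Et[q_{xy}\ell h]=0$ for $\deg h\le3$. So $\Et$ is a degree-eight pseudoexpectation for the quartic system, contrary to Theorem~\ref{thm:eight}.
\end{proof}

\begin{theorem}[Projector formulation]\label{thm:projector}
Let $d\ge2$. If $m>d+1$, then $\Dpr=4$. If $m\le d+1$, then $\Dpr\ge8$.
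\end{theorem}

\begin{proof}
The substitution $P=vv^*$ at most doubles degrees. It sends each projector equation either to some $q_{xy}$ or to a polynomial vanishing on $U(d)^m$. The Haar mean therefore excludes refutations of degree three for every $m$. Theorem~\ref{thm:main} excludes those of degree seven for $m\le d+1$. The degree-four refutation for $m>d+1$, due to Sarkar, follows from \eqref{eq:welch}.
\end{proof}

\section{Consequences for dimension six and optimality of the degree}

\begin{corollary}[Open Problem 23]
An SoS refutation of seven MUBs in $\C^6$ needs degree at least $16$ in the quartic formulation, at least $14$ in the semidefinite formulation, and at least $8$ in projector coordinates.
\end{corollary}

We now show that degree sixteen suffices in the augmented system. Let $\omega=e^{2\pi i/3}$. Call an MUB triple in $\C^6$ \emph{cyclic} if, after relabelling and a common unitary, the following holds. The third basis is the standard one, and
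\[
\Omega=\operatorname{diag}(1,1,\omega,\omega,\omega^2,\omega^2)
\]
permutes the lines of each of the other two bases in two $3$-cycles. C\'ardenes Wuttig and Tindall \cite[Section~III.A]{CT} give a computer-assisted proof that every MUB triple in $\C^6$ is cyclic, as part of their proof of the classification conjectured in \cite{MMVW}.

Define real polynomials of degree sixteen by
\[
\Theta_{k;ln}=6\Tr(T_kT_lT_kT_n),\qquad
\Psi=\Theta_{1;22}+\Theta_{3;11}+\Theta_{3;22}+5(\Theta_{1;23}+\Theta_{2;13}+\Theta_{3;12}).
\]
The polynomial $\Psi$ is symmetric in the three bases. The block-circulant coordinates in the next proof are those of Zauner \cite{Zauner} and Sz\"oll\H osi \cite{Sz}.

\begin{lemma}\label{lem:psi}
Every cyclic triple satisfies $\Psi\le16+\frac{50}{27}<18$.
\end{lemma}

\begin{proof}
\emph{Coordinates.} Indices $j,k$ below run over $\Z/3$. Decompose $\C^6$ into the three eigenspaces of $\Omega$. Up to phases, the first basis consists of the vectors $3^{-1/2}\bigoplus_j\omega^{jk}X_je_r$ with $r=1,2$. Here the $X_j$ are $2\times2$ unitaries with entries of modulus $2^{-1/2}$. The second basis is given in the same way by matrices $Y_j$. Unbiasedness of these two bases says that
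\[
S_j:=X_j^*Y_j=\frac1{\sqrt6}\begin{pmatrix}A_j&B_j\\B_j'&A_j'\end{pmatrix},
\qquad A_j=\sum_k\omega^{-jk}a_k,\quad|a_k|=1,
\]
where $B,B',A'$ come in the same way from unimodular sequences $b,b',a'$.

Put $\alpha=\sum_ka_{k+1}/a_k$, $s=|\alpha|^2$ and $t_j=\re(\omega^{-j}\alpha)$. Then $|A_j|^2=3+2t_j$. Since $S_j$ is unitary, $a'$ has the same parameter $\alpha$, while $b$ and $b'$ have parameter $-\alpha$. We record that
\begin{equation}\label{eq:tsums}
\sum_j(2t_j^2-s)=0,\qquad\sum_j(2t_j^2-s)^2=\tfrac32s^2.
\end{equation}
Let $\pi_a=a_0a_1a_2$. Newton's identities and $\re\sum_ka_k^3/\pi_a=(s-3)/2$ give
\begin{equation}\label{eq:newton}
\widehat A_j:=\sum_k\omega^{-2jk}a_k^2=A_j^2-2\pi_a\overline{A_j},
\qquad A_j^3/\pi_a=e+6t_j+i\mu_a,
\end{equation}
where $e=(9+s)/2$ and $\mu_a$ is real and independent of $j$.

Suppressing $j$, set $\kappa_a=\widehat A\,\overline A^{\,2}/|A|^2$. If $A=0$, then $\widehat A=0$ and we set $\kappa_a=0$. From \eqref{eq:newton},
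\begin{equation}\label{eq:kappa}
(3+2t)\re\kappa_a=4t^2-s,\qquad|\kappa_a|^2=3-4t+2(2t^2-s).
\end{equation}
The same formulas hold for $a'$, and for $b,b'$ with $-t$ in place of $t$.

\emph{An inequality for each $j$.} We claim that
\begin{equation}\label{eq:key}
\re\bigl[(\kappa_a+\kappa_{a'})\overline{(\kappa_b+\kappa_{b'})}\bigr]\ge4\re\kappa_a\re\kappa_b\ge\tfrac49(4t^2-s)^2.
\end{equation}
The second inequality follows from \eqref{eq:kappa}.

The ratios $a_{k+1}/a_k$ are the roots of $z^3-\alpha z^2+\overline\alpha z-1$, and so are the ratios of $a'$. Hence, up to a scalar and a cyclic shift, $a'$ equals $(a_k)$ or $(\overline{a_{-k}})$. Accordingly $\kappa_{a'}$ equals $\kappa_a$ or $\overline{\kappa_a}$. The same holds for $b'$ and $b$. If the second alternative occurs for either pair, the first inequality is an equality.

Otherwise $\kappa_{a'}=\kappa_a$ and $\kappa_{b'}=\kappa_b$, and orthogonality of the rows of $S_j$ reads
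\begin{equation}\label{eq:line}
A_j\overline{B_j}=\zeta\omega^{lj}\,\overline{A_j}B_j\qquad\text{for all }j,
\end{equation}
for some integer $l$ and unimodular $\zeta$. Cubing shows that the values at $t_0,t_1,t_2$ of
\[
(e+6t+i\mu_a)(e-6t-i\mu_b)=e^2-36t^2+\mu_a\mu_b+i\bigl(e(\mu_a-\mu_b)-6t(\mu_a+\mu_b)\bigr)
\]
lie on one real line through the origin. Suppose the $t_j$ are distinct. Then a nontrivial real combination of the real and imaginary parts vanishes identically in $t$. This forces $\mu_a=\mu_b=0$. So $\kappa_a$ and $\kappa_b$ are real, and equality holds again.

If the $t_j$ are not distinct, translate the index $j$ so that $t_1=t_2$. Then $\alpha$ is real, so each of $a$ and $b$ has a ratio equal to $1$. Up to scalars and shifts, which preserve the form of \eqref{eq:line}, we have $a=(p,1,1)$ and $b=(p',1,1)$. Here $p,p'\ne1$, because $|A_0|^2,|B_0|^2\le6$. Comparing $j=1,2$ in \eqref{eq:line} gives $\omega^l=1$. Hence $(p+2)/(p-1)$ and $(p'+2)/(p'-1)$ have a real ratio. Both have real part $-1/2$, so $p=p'$ and $\kappa_a=\kappa_b$. This proves \eqref{eq:key}.

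\emph{Evaluation of $\Psi$.} Let $G_{ln}=(U_l^*U_n)^{\circ2}$ denote the entrywise square. Then $\Theta_{r;ln}=6\|G_{lr}G_{rn}\|^2$. Apply the Fourier matrix $(\omega^{2jk}/\sqrt3)$ in the index $k$ of the first two bases. This turns $G_{31},G_{32},G_{12}$ into block diagonal matrices with blocks
\[
\frac{X_j^{\circ2}}{\sqrt3},\qquad\frac{Y_j^{\circ2}}{\sqrt3},\qquad
K_j=\frac16\begin{pmatrix}\widehat A_j&\widehat B_j\\\widehat B_j'&\widehat A_j'\end{pmatrix}.
\]
The matrices $X_j^{\circ2}$ and $Y_j^{\circ2}$ have rank one and norm one, so $\Theta_{3;11}=\Theta_{3;22}=2$.

Suppose the first columns of $X_j,Y_j$ are proportional to $(1,e^{i\phi})$ and $(1,e^{i\phi'})$. Then $\cos(\phi-\phi')=2t_j/3$ and $\|(X_j^{\circ2})^*Y_j^{\circ2}\|^2=\cos^2(\phi-\phi')$. Using \eqref{eq:tsums} and \eqref{eq:kappa}, we obtain
\[
\Theta_{3;12}=\frac49s,\qquad
\Theta_{1;22}\le6\sum_j\|K_j\|^4=\frac1{54}\sum_j\bigl(6+4(2t_j^2-s)\bigr)^2=2+\frac49s^2.
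\]

Finally, $\Theta_{1;23}=2\sum_j\|X_j^{\circ2}K_j\|^2$ and $\Theta_{2;13}=2\sum_j\|Y_j^{\circ2}K_j^*\|^2$. For each $j$, rephase the columns of $X_j$ and $Y_j$ so that $S_j$ is real, and apply the squared phases to $K_j$. This preserves the two norms and replaces the entries of $6K_j$ by the corresponding $\kappa$'s.

If $S_j$ has no zero entry, then $Y_j=X_jS_j$ forces every row of $X_j$ and $Y_j$ to be proportional to $(1,\pm i)$. The rows of their entrywise squares are then proportional to $(1,-1)$, and the $j$th term of $\Theta_{1;23}+\Theta_{2;13}$ is
\[
\frac1{36}\bigl(|\kappa_a-\kappa_{b'}|^2+|\kappa_b-\kappa_{a'}|^2+|\kappa_a-\kappa_b|^2+|\kappa_{b'}-\kappa_{a'}|^2\bigr).
\]
If $S_j$ has a zero entry, then $K_j$ is diagonal or antidiagonal, and the same formula holds. Each of the four sequences has $\sum_j|\kappa|^2=9$, and $\sum_j(4t_j^2-s)^2=9s^2$. So \eqref{eq:key} gives $\Theta_{1;23}+\Theta_{2;13}\le2-\frac29s^2$. Altogether,
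\[
\Psi\le16+\frac{20}9s-\frac23s^2\le16+\frac{50}{27}.\qedhere
\]
\end{proof}

\begin{theorem}[Optimality in dimension six]\label{thm:sharp}
Assume the result of \cite{CT} that every MUB triple in $\C^6$ is cyclic. Then $\Deq^+(6,7)=16$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:duality}, it suffices to exclude a degree-sixteen pseudoexpectation $\Et$. By \eqref{eq:welch}, the product of an entry of $R=\sum_kT_k-I-F$ with a polynomial of degree at most four is a null vector. So $\Et$ kills its products with all polynomials of degree at most eight. In particular, $\Et\Tr(T_kT_lT_kR)=0$.

For $k\ne l$, the identities $\Tr(T_kT_lT_k(I+F))=2$ and $\Tr(T_kT_lT_k^2)=1$ hold on unbiased pairs. Hence they hold under $\Et$, and
\[
\Et\Bigl[\Theta_{k;ll}+\sum_{n\ne k,l}\Theta_{k;ln}\Bigr]=6.
\]
The sum has five terms. Averaging over $k\ne l$ shows that the mean of $\Et[\Psi]$ over the $35$ triples of bases is $18$. But $16+\frac{50}{27}-\Psi$ is a three-basis axiom by Lemma~\ref{lem:psi}. This is a contradiction.
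\end{proof}

\section{Scope and limitations}

Theorems~\ref{thm:eight}, \ref{thm:main}, \ref{thm:lmi} and~\ref{thm:projector} are unconditional and hold in every dimension $d\ge2$. They concern the systems of Section~\ref{sec:systems}, in which no basis is fixed to be the identity. The three-basis axioms enter a refutation additively, without multipliers that involve further bases.

Theorem~\ref{thm:sharp} relies on the computer-assisted preprint \cite{CT}. It shows that the pseudoexpectation in Theorem~\ref{thm:main} cannot be replaced by one of degree sixteen for all $d$. It gives no upper bound on $\Deq(6,7)$, because we have not derived the inequality for $\Psi$ by low-degree SoS. The exact values of $\Deq(6,7)$, $\Dlmi(6,7)$ and $\Dpr(6,7)$ are not determined here.

\end{document}
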